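# Unbounded Gaps to Capacity for the Discrete Memoryless Interference Channel with Common State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the achievable rate regions of Zhang, Jiang and Cui can lie from the capacity region of the two-user discrete memoryless interference channel whose i.i.d. state is known non-causally at both transmitters. Two families of channels with large finite alphabets are constructed. On the first, these regions give each user at most 2 bits, although both users can achieve $\log|\mathcal S|-1$ bits, where $\mathcal S$ is the state alphabet. For the largest rate of one user, no channel has a gap above $\log|\mathcal S|$. On the second, we find the capacity region and show that an arbitrarily small multiple of it contains both the known regions and the whole capacity region for causal state information. Non-causal knowledge of a common state can therefore raise a user's rate by an unbounded factor, and by order $\log|\mathcal S|$ bits.

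## I. Introduction

In the interference channel (IC), two transmitters share one medium and each addresses its own receiver. The standard inner bound is that of Han and Kobayashi [1], which Nair, Xia and Yazdanpanah [2] showed to be suboptimal. It is nevertheless within a factor of two of capacity, because it attains the largest rate of each user and allows time sharing.

For a point-to-point channel with state, the capacity was found by Shannon [3] for a causal encoder and by Gel'fand and Pinsker [4] for a non-causal one. Zhang, Jiang and Cui [5], [6] combined [1] and [4] to obtain two regions for the IC in which both transmitters know the state non-causally. Later work found capacities of special Gaussian and deterministic models [7]–[9]. When the transmitters know different states, structured codes are known to beat random binning [10], [11]. When they know the same state, Lapidoth and Steinberg [12] showed for the multiple access channel that they can gain by describing it jointly, even with strictly causal knowledge. In two related settings, non-causal knowledge adds little to causal knowledge. For a point-to-point channel, it follows from Li and El Gamal [13, Sec. V] that the gain is at most $\log(\log|\mathcal S|+1)+4$ bits. For an IC whose receivers also know the state, Lapidoth, Ni and Wang [14] proved that there is no gain.

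In this paper, we show that neither the factor of two nor these limits on the value of non-causal knowledge extend to the model of [5]. Theorem 1 determines, to within 3 bits, the worst additive loss of the regions of [5] in the largest rate of one user. Its example uses the cooperation of [12]. Theorem 2, the main result, shows that adding such cooperation is not enough. On its channels, a single-letter rate that allows a jointly sent state description is an arbitrarily small fraction of capacity, and so is the rate of every causal code. We know of no earlier separation of this size for transmitters that see the same state.

Section II gives the model. Section III states and proves the two theorems, using an entropy lemma that is proved in Section IV. Section V concludes.

## II. Channel Model

### A. Notations

Random variables take finitely many values, and logarithms are to base 2. We write $\mathbb F$ for the field with $q=2^L$ elements, so addition and subtraction coincide. A star on a field denotes its nonzero elements.

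### B. Discrete Memoryless Case

The channel is $p(y_1,y_2|x_1,x_2,s)$, and the states are i.i.d. on $\mathcal S$. The messages $M_1,M_2$ are uniform and independent of each other and of the states. Encoder $j$ maps $(M_j,S^n)$ to $X_j^n$, and decoder $j$ estimates $M_j$ from $Y_j^n$ alone. Encoder $j$ is *causal* if $X_{jt}$ depends only on $(M_j,S^t)$.

**Definition 1.** The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability. The region $\mathcal C_{\rm c}$ is defined likewise with causal encoders.

Let $\mathcal R$ be the closed convex hull of all rate pairs given by Theorems 1 and 2 of [5], where $X_j$ may be any function of $(Q,U_j,V_j,S)$. In both theorems, $Q$ is independent of $S$, and $T=(U_1,V_1)$ is conditionally independent of $(U_2,V_2)$ given $(Q,S)$. By the Markov conditions in either theorem, its constraints on $R_{10}+R_{11}$ and $R_{10}+R_{11}+R_{20}$ give

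$$R_1\le I(T;Y_1|U_2,Q)-I(T;S|U_2,Q),\tag{1}$$

$$R_1\le I(T,U_2;Y_1|Q)-I(T,U_2;S|Q).\tag{2}$$

Our upper bounds on $\mathcal R$ use only (1), (2) and their counterparts for user 2.

**Definition 2.** Let $B_1=\sup\min\{\alpha,\beta\}$, where

$$\alpha=I(V;Y_1|U)-I(V;S|U),\qquad \beta=I(U,V;Y_1)-I(U,V;S),$$

and the supremum is over all $p(u,v|s)$ and all functions $x_1(u,v,s)$ and $x_2(u,s)$. Define $B_2$ symmetrically.

Here $U$ represents a state description shared by both transmitters, and $V$ is a Gel'fand–Pinsker codeword superimposed on it. Related expressions appear in [12], [15].

## III. Gaps to Capacity for the DM Interference Channel with State Information

### A. Two Preliminary Bounds

**Lemma 1.** *We have $R_1\le B_1$ if $(R_1,R_2)\in\mathcal R$. The same holds if $(R_1,R_2)$ is achievable with encoder 2 causal, whether or not encoder 1 is causal.*

*Proof.* For the first claim, write $V_2$ as a function of $(Q,U_2,S,Z)$, with $Z$ independent of $(Q,U_2,S,T)$. Take $U=(Q,U_2,Z)$ and $V=T$. Then $\alpha$ and $\beta$ are at least the right sides of (1) and (2).

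For the second claim, put $Y=Y_1$ and, as in [16], $Z_t=(S^{t-1},Y_{t+1}^n)$. For any $A$, telescoping gives

$$H(Y^n|A)-H(S^n|A)=\sum_t\big[H(Y_t|A,Z_t)-H(S_t|A,Z_t)\big].$$

Apply this with $A=M_2$ and with $A=(M_1,M_2)$, and let $U_t=(M_2,Z_t)$. Since the states are i.i.d. and independent of the messages,

$$I(M_1;Y^n|M_2)=\sum_t\big[I(M_1;Y_t|U_t)-I(M_1;S_t|U_t)\big],$$

$$I(M_1,M_2;Y^n)\le\sum_t\big[I(U_t,M_1;Y_t)-I(U_t,M_1;S_t)\big].$$

By Fano's inequality, both left sides are at least $nR_1-o(n)$. The chain $(U_t,M_1)-(X_{1t},X_{2t},S_t)-Y_t$ is Markov, and causality makes $X_{2t}$ a function of $(U_t,S_t)$. Take $t$ uniform, $U=(t,U_t)$ and $V=M_1$. Finally, add independent randomness to $V$ so that $X_1$ is a function of $(U,V,S)$. This decreases neither $\alpha$ nor $\beta$. ∎

The next lemma is a form of the principle, familiar from [17], that an encoder cannot cancel a state without knowing how it enters the output. Let $[\,\cdot\,]:\mathbb F\to\mathbb F_2^\tau$ be a surjective $\mathbb F_2$-linear map.

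**Lemma 2.** *Let $\kappa_1,\dots,\kappa_K$ be $\mathbb F$-valued functions of $S$, and let $A\in\mathbb F$ be a function of $(V,S)$. Let $G$ be uniform on $\mathbb F^K$ and independent of $(V,S)$. Put $\Psi_k=[A+G_k\kappa_k(S)]$ and $J=I(V;G,\Psi)-I(V;S)$. Then $J\le\tau$. If $\Pr\{\kappa_k(S)=z\}\le\delta$ for all $k$ and $z$, then also*

$$J\le\log(1+K2^{K\tau}\delta).$$

*Proof.* First, $J\le I(V;G,\Psi|S)\le H(\Psi|G,S)\le\tau$.

Next, $\Psi$ is a function of $(V,S,G)$, so $J=H(\Psi|G)-I(S;V,G,\Psi)$. Let $\mathcal T$ be the set of states that would produce the observed $\Psi$ with the same $(V,G)$. The posterior law of $S$ is supported on $\mathcal T$, so

$$I(S;V,G,\Psi)\ge\mathsf E[-\log p_S(\mathcal T)]\ge-\log\mathsf E\,p_S(\mathcal T).$$

Given $(V,S)=(v,s)$, a state $s'$ with $\kappa_k(s')\ne\kappa_k(s)$ for all $k$ lies in $\mathcal T$ with probability $2^{-K\tau}$. The other states have total mass at most $K\delta$. Thus $\mathsf E\,p_S(\mathcal T)\le2^{-K\tau}+K\delta$, while $H(\Psi|G)\le K\tau$. ∎

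### B. Additive Gap

**Theorem 1.**

*(a) For every channel, $\max_{\mathcal C}R_1\le\max_{\mathcal R}R_1+H(S)$.*

*(b) For every $q=2^L$, there is a channel with $|\mathcal S|=q+1$ such that*

$$\mathcal R\subseteq[0,2]^2\quad\text{and}\quad[0,\log|\mathcal S|-1]^2\subseteq\mathcal C.$$

*Proof.* (a) Giving $(M_2,S^n)$ to decoder 1 shows that

$$R_1\le C^*:=\sum_s p(s)\max_{x_2,\,p(x_1)}I(X_1;Y_1|X_2=x_2,S=s).\tag{3}$$

Realize the maximizers by functions $x_2(s)$ and $x_1(V_1,s)$, with $V_1$ independent of $S$. With all other auxiliaries constant, [5, Theorem 1] gives $(I(V_1;Y_1),0)\in\mathcal R$. Moreover, $I(V_1;Y_1)\ge I(V_1;Y_1|S)-H(S)=C^*-H(S)$.

(b) *Channel construction:* Let $S$ be uniform on $\mathbb F\cup\{*\}$, and let both inputs lie in $\mathbb F^{q+1}$. Each output shows whether $S=*$. If $S=*$, both receivers get $X_1$ when $X_1=X_2$, and an erasure otherwise. If $S\ne*$, receiver $j$ gets $(G,A_j+GS)$, where $A_j$ is the first coordinate of $X_j$ and $G$ is uniform channel noise in $\mathbb F$.

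*Encoding and decoding:* In the slots with $S=*$, both transmitters send the list of the other states. The list fits with probability tending to one. In the other slots, transmitter $j$ sends data in $A_j$ and its receiver subtracts $GS$. Each user achieves $\frac q{q+1}\log q$. This falls short of $\log(q+1)$ by the binary entropy of $1/(q+1)$, which is at most 1.

*Analysis of $\mathcal R$:* The indicator of $\{S=*\}$ is a function of $S$ and also of $Y_1$, so we may condition on it in both terms of (2). Given $Q$ and $S\ne*$, Lemma 2 with $K=1$, $\tau=L$ and $\delta=1/q$ bounds the difference by 1.

Given $Q$ and $S=*$, the inputs are independent, say with laws $p_1,p_2$. If $p_0$ is the erasure probability, the output entropy is

$$\sum_xp_1(x)p_2(x)\Big(\log\frac1{p_1(x)}+\log\frac1{p_2(x)}\Big)+p_0\log\frac1{p_0}\le3\max_{0<z\le1}z\log\frac1z<2.$$

Hence $R_1\le2$, and likewise $R_2\le2$. ∎

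### C. Multiplicative Gap

The code above relies only on a shared state description, which Definition 2 allows. We now show that the gap remains unbounded when such descriptions are allowed.

**Theorem 2.** *Fix an integer $N\ge3$. Let $\tau$ be an integer that is sufficiently large in terms of $N$, let $0<\rho\le1$, and put $\omega=\rho/(2N+2)$. There is a channel, with all alphabets of size $2^{O_N(\tau)}$, for which*

$$\mathcal C=[0,N\omega\tau]^2\quad\text{and}\quad B_1=B_2\le1002\,\omega\tau.$$

*In particular, $\mathcal R$ and $\mathcal C_{\rm c}$ are contained in $\frac{1002}N\,\mathcal C$.*

In this channel, a receiver can read a data symbol if it knows any one of several linear forms of the current state, which we call *keys*. A non-causal code makes one noiseless symbol supply a key for each of $N$ slots. The following lemma will show that a single-letter scheme must spend a fixed fraction of a noiseless symbol on each key. Set $\gamma=1/500$.

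**Lemma 3.** *Let $m\ge2$, and let $\mathbb L,\mathbb K,\mathbb M$ be subfields of $\mathbb F$ with $|\mathbb L|=r=2^p$ and $\mathbb L\not\subseteq\mathbb K$. Let $(D,E)\in\mathbb F^m\times\mathbb F$ have any law, and let $X\in\mathbb F^m$ be any function of $(D,E)$. For $\mathbf b\in(\mathbb L^*)^m$, put $W_{\mathbf b}=(D_\ell+b_\ell X_\ell)_{\ell=1}^m$.*

*(a) The average over $\mathbf b$ of $H(D|E,W_{\mathbf b})$ is at most $3mL/p$.*

*(b) Call $\mathbf b$ exceptional if there are $a\in\mathbb K^*$ and $c\in\mathbb M^m$ with*

$$H(aE+c^{\mathsf T}D\,|\,W_{\mathbf b})\le\gamma L\quad\text{and}\quad H(E|W_{\mathbf b})\ge(1-\gamma)L.$$

*The fraction of exceptional $\mathbf b$ is at most*

$$|\mathbb M|^m\Big[\frac m{\sqrt r-1}+\Big(\frac{6m}p\Big)^{1/m}\Big].\tag{4}$$

*Proof of Theorem 2.*

*Choice of parameters:* Let $m=N-1$. For primes $p_1<\dots<p_N$, let $\mathbb L_i$, $\mathbb K_i$ and $\mathbb M_i$ be the extensions of $\mathbb F_2$ of degrees

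$$p_i,\qquad\prod_{h\ne i}p_h,\qquad\prod_{h<i}p_h,$$

respectively. Then $\mathbb L_i\not\subseteq\mathbb K_i$. Since $\mathbb M_i$ depends only on the earlier primes, we can choose the primes successively so that (4) is at most $1/N$ for every $i$. This also gives $3m/p_i\le1/(2N)$.

Let $K=\max_i|\mathbb K_i^*||\mathbb M_i|^m$ and $\Theta=K2^{mp_N}$. Fix a multiple $\lambda\ge1000NK$ of $p_1\cdots p_N$. These numbers depend only on $N$. Take $\tau\ge N(1+\Theta)$ and $L=\lambda\tau$. All the above fields are then subfields of $\mathbb F$, and

$$K\tau+\Theta\le\frac L{2N},\qquad K2^{K\tau-\gamma L}\le1.\tag{5}$$

*Channel construction:* The state includes a label, which appears in both outputs. The label is "idle" with probability $1-\rho$. It equals each $(j,i)$, for $j\in\{1,2\}$ and $0\le i\le N$, with probability $\omega$. We call $i$ the type of the slot.

For type $i\ge1$, the state also includes a uniform $(D,E)\in\mathbb F^m\times\mathbb F$. In such a slot, vectors of length $m$ are indexed by $\ell\in\{1,\dots,N\}\setminus\{i\}$. The keys of type $i$ are the forms

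$$\kappa=aE+c^{\mathsf T}D,\qquad a\in\mathbb K_i^*,\quad c\in\mathbb M_i^m.$$

Both inputs lie in $\mathbb F^m$. Receiver $j$ sees more than the label only when the label is some $(j,i)$. In that case, let $A$ be the first coordinate of transmitter $j$'s input, and let $X$ be the other transmitter's input.

- If $i=0$, receiver $j$ gets the first coordinate of $X$.
- If $i\ge1$, the channel independently draws a uniform $\mathbf b\in(\mathbb L_i^*)^m$ and, for each key $\kappa$, a uniform $G_\kappa\in\mathbb F$. Receiver $j$ gets $(\mathbf b,W,G,\Psi)$, where

$$W_\ell=D_\ell+b_\ell X_\ell,\qquad\Psi_\kappa=[A+G_\kappa\,\kappa(D,E)].$$

The variables $\mathbf b$ and $G$ are channel noise, unknown to the transmitters. All alphabets have the stated size.

*Encoding:* The users are served in disjoint slots, so consider user 1. Form the $t$-th group of slots from the $t$-th occurrence of each of the labels $(1,0),\dots,(1,N)$. With probability tending to one, there are at least $(\omega-o(1))n$ complete groups. Transmitter 1 sends $\tau$ data bits as $[A]$ in each slot of type $i\ge1$.

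Within a group, let a first subscript $i$ refer to the slot of type $i$. For each $\ell=1,\dots,N$, form the chain

$$D_{1,\ell},\ \dots,\ D_{\ell-1,\ell},\ D_{\ell+1,\ell},\ \dots,\ D_{N,\ell},\ E_\ell.$$

Transmitter 2 sets $X_{i,\ell}$ equal to the successor of $D_{i,\ell}$ in chain $\ell$. In the slot of type 0, it sends the sum of the first entries of the $N$ chains.

*Decoding:* Write $\equiv$ for equality up to a term that receiver 1 can compute. The output $W_{i,\ell}$ gives $D_{i,\ell}\equiv b_{i,\ell}X_{i,\ell}$. Following chain $\ell$, we find for every $i\ne\ell$ that

$$\text{first entry of chain }\ell\ \equiv\ c_{i,\ell}D_{i,\ell}\ \equiv\ a_\ell E_\ell,$$

where

$$c_{i,\ell}=\prod_{h<i,\ h\ne\ell}b_{h,\ell}\in\mathbb M_i,\qquad a_\ell=\prod_{h\ne\ell}b_{h,\ell}\in\mathbb K_\ell^*.$$

The slot of type 0 therefore reveals, for every $i$ at once, the value of

$$a_iE_i+\sum_{\ell\ne i}c_{i,\ell}D_{i,\ell}.$$

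This is a key $\kappa$ of type $i$ with known coefficients, so the receiver recovers $[A]$ from $\Psi_\kappa$. Both users thus achieve $N\omega\tau$. The bound (3) also equals $N\omega\tau$, which proves the formula for $\mathcal C$.

*Analysis of the single-letter rate:* Fix $U,V$ and the input functions in Definition 2. The label is a function of $S$ and also of $Y_1$. Hence $\alpha$ and $\beta$ are the averages of the same expressions conditioned on the label. For the idle label and the labels $(2,i)$, both expressions are at most 0. For $(1,0)$, they are at most 0 and $L$, respectively.

Condition now on a label $(1,i)$ with $i\ge1$, and call the two expressions $\alpha_i$ and $\beta_i$. For every possible value of $\mathbf b$ and every key $\kappa$, define a bit

$$\Phi_{\mathbf b,\kappa}=\mathbf 1\big\{p_{\kappa|U,W_{\mathbf b}}(\kappa(S)\,|\,U,W_{\mathbf b})\ge2^{-\gamma L}\big\}.$$

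Since $X$ is a function of $(U,S)$, so is the array $\Phi$ of all these bits. Also $H(\Phi)\le\Theta$.

Given $(U,\Phi)=(u,\phi)$, the input $X$ is a function of $(D,E)$, so Lemma 3 applies to the conditional law. If $\phi_{\mathbf b,\kappa}=1$, then under this law $\kappa$ takes at most $2^{\gamma L}$ values for each value of $W_{\mathbf b}$. Its entropy given $W_{\mathbf b}$ is then at most $\gamma L$.

Let $\pi_i$ be the probability, over $(u,\phi)$ and the independent noise $\mathbf b$, that

$$H(E\,|\,W_{\mathbf b},U=u,\Phi=\phi)<(1-\gamma)L.$$

Lemma 3(b) gives

$$\Pr\{\Phi_{\mathbf b,\kappa}=1\text{ for some }\kappa\}\le\pi_i+1/N.\tag{6}$$

Put $O=(U,\Phi,\mathbf b,W)$. We first bound $\beta_i$. Since $(W,\Psi)$ is a function of $(U,V,S,\mathbf b,G)$,

$$\begin{aligned}
\beta_i&=H(W,\Psi|\mathbf b,G)-I(S;U,V,Y_1)\\
&\le mL+K\tau-(m+1)L+H(S|U,\mathbf b,W)\\
&\le K\tau-L+\Theta+H(E|O)+H(D|E,O).
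\end{aligned}$$

Here $H(E|O)\le(1-\gamma\pi_i)L$, and $H(D|E,O)\le L/(2N)$ by Lemma 3(a). With (5), this gives

$$\beta_i\le(1/N-\gamma\pi_i)L.\tag{7}$$

We next bound $\alpha_i$. Adding $\Phi$ to the output and using the Markov chain $V-(U,S)-O$, we get

$$\alpha_i\le I(V;G,\Psi|O)-I(V;S|O).$$

Apply Lemma 2 given each value $(u,\phi,\mathbf b,w)$ of $O$. On the event in (6), use the bound $\tau$. Off that event, every value of every key has conditional probability at most $\delta=2^{-\gamma L}/p(\phi|u,\mathbf b,w)$. By (5), the second bound of Lemma 2 is then at most $1-\log p(\phi|u,\mathbf b,w)$. Averaging gives

$$\alpha_i\le(\pi_i+1/N)\tau+1+\Theta\le(\pi_i+2/N)\tau.\tag{8}$$

Summing over the labels, we obtain

$$\beta\le\omega L\Big(2-\gamma\sum_i\pi_i\Big),\qquad\alpha\le\omega\tau\Big(2+\sum_i\pi_i\Big).\tag{9}$$

If $\beta\ge0$, then $\sum_i\pi_i\le1000$, and so $\alpha\le1002\,\omega\tau$. Hence $B_1\le1002\,\omega\tau$. Symmetry and Lemma 1 complete the proof. ∎

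**Corollary 1.** *For every $\epsilon>0$ and every integer $k\ge1$, there is a channel with $\mathcal C=[0,1/\epsilon]^2$ and $\mathcal C_{\rm c}\subseteq[0,\epsilon]^2$ that has the following property. For each $k'\le k$, the region $\mathcal R$ of the $k'$-fold product channel, divided by $k'$, lies in $[0,\epsilon]^2$.*

*Proof.* Fix $N\ge\max\{3,1503/\epsilon^2\}$, and let $\tau\to\infty$ with $\omega\tau=1/(N\epsilon)$. Then $\rho=O(1/\tau)$. Theorem 2 gives the claims on $\mathcal C$ and $\mathcal C_{\rm c}$.

In the product channel, condition on the sequence of labels. Wholly idle blocks contribute nothing. Blocks with one non-idle slot obey the bounds above, so their contributions satisfy (9) with $\omega$ replaced by $\omega'=k'\omega(1-\rho)^{k'-1}$ and $\pi_i$ averaged over positions. The remaining blocks contribute at most $k^3\rho^2\log|\mathcal Y_1|=O(1/\tau)$ to each of $\alpha$ and $\beta$. For large $\tau$, this is at most $\omega'\tau\le\omega'L$.

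Thus $\beta\ge0$ implies $\sum_i\pi_i\le1500$, and then $\alpha\le1503\,\omega'\tau\le k'\epsilon$. Apply Lemma 1 to the product channel. ∎

*Remark 1.* Take $\rho=1$ and $N=2004$ in Theorem 2. Non-causal knowledge then raises the largest rate of user 1 by at least $\tau/5$, while $\log|\mathcal S|=O(\tau)$. The code in Theorem 1(a) is causal, so this gain never exceeds $\log|\mathcal S|$. The worst-case gain therefore has order exactly $\log|\mathcal S|$, compared with at most order $\log\log|\mathcal S|$ for a point-to-point channel.

*Remark 2.* By Lemma 1, user 1 suffers this loss as soon as transmitter 2 is causal, even if transmitter 1 is not. The statements about user 1 involve only $Y_1$. They therefore also hold for the largest rate of user 1 on the multiple access channel with output $Y_1$.

## IV. Proof of Lemma 3

In this section, entropies are divided by $L$, so that a uniform element of $\mathbb F$ has entropy 1.

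### A. Entropy of a Random Linear Combination

The following is an averaged form of an inequality of Green and Ruzsa [19, Theorem 1.3]. We follow their argument, with the polynomial method of [20], to obtain it over $\mathbb L$.

**Lemma 4.** *For any $\mathbb F$-valued $D$ and $X$, the average of $H(D+bX)$ over $b\in\mathbb L^*$ is at least $H(D)-3/p$.*

*Proof.* Fix $\mathcal B\subseteq\mathbb L^*$ of size $s\ge1$. Suppose that $\mathcal N\subseteq\mathbb L^v$ has the following property: for each $d\in\mathbb L^v$, there is an $x$ with $d+bx\in\mathcal N$ for all $b\in\mathcal B$. We claim that $|\mathcal N|\ge(s/2)^v$.

Otherwise, $\binom{st-1+v}v>|\mathcal N|\binom{2t-1+v}v$ for large $t$. Some nonzero polynomial $f$ of degree below $st$ then vanishes to order $2t$ on $\mathcal N$. Restrict a Hasse derivative of $f$ of order below $t$ to the line $z\mapsto d+zx$. The restriction has $s$ zeros of multiplicity at least $t$, so it is zero. Taking $z=0$ shows that $f$ vanishes to order $t$ at every $d$. But the multiplicities of a nonzero polynomial on $\mathbb L^v$ sum to at most $r^{v-1}\deg f$ [20]. Hence $tr<st$, a contradiction.

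Let $h=\max_{b\in\mathcal B}H(D+bX)$, and identify $\mathbb F^n$ with $\mathbb L^v$, where $v=nL/p$. Consider the pairs $(d,x)$ of length $n$ that are strongly typical for $(D,X)$. Their first components form a set $\mathcal D$ of size $q^{n(H(D)+o(1))}$. The vectors $d+bx$ with $b\in\mathcal B$ lie in a set $\mathcal N_0$ of size at most $q^{n(h+o(1))}$.

A random choice shows that $O(n)\,q^n/|\mathcal D|$ translates of $\mathcal D$ cover $\mathbb F^n$. The union of the same translates of $\mathcal N_0$ has the property above. Letting $n\to\infty$, the claim gives

$$H(D)-h\le\frac1p\log\frac{2r}s.$$

So the $s$-th largest of the numbers $H(D)-H(D+bX)$ is at most $\frac1p\log\frac{2r}s$. Average over $s=1,\dots,r-1$, using $(r-1)!\ge(r/e)^{r-1}$ and $\log(2e)<3$. ∎

### B. Coefficients from Different Subfields

The next lemma shows that a key which an output nearly determines cannot vary with the noise coefficient, provided that $E$ remains nearly unknown. The proof uses the entropy sumset calculus of [21], a short Balog–Szemerédi–Gowers argument as in [22], and a quotient-set idea from sum-product theory [23].

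**Lemma 5.** *Let $D,X,\Sigma,E$ be $\mathbb F$-valued, and let $Z$ be any random variable. Let $\mathcal B\subseteq\mathbb L$ have more than $\sqrt r+1$ elements, and let $a:\mathcal B\to\mathbb K$, where $\mathbb L\not\subseteq\mathbb K$. Put $w_b=D+bX$ and $\kappa_b=\Sigma+a(b)E$. If*

$$H(\kappa_b|w_b,Z)\le\gamma,\qquad H(E|w_b,Z)\ge1-\gamma\qquad\text{for all }b\in\mathcal B,\tag{10}$$

*then $a$ is constant.*

*Proof.* All entropies are conditional on $Z$, and all copies and independence statements are taken given $Z$. Suppose that $a$ is not constant.

Let $T_b=(w_b,\kappa_b)$. By (10), $H(T_b)\le1+\gamma$ and $H(E|T_b)\ge1-2\gamma$. If $a(b)\ne a(b')$, then $\kappa_b$ and $\kappa_{b'}$ determine $E$. In that case,

$$H(T_b|T_{b'})\ge H(\kappa_b|T_{b'})\ge1-2\gamma,\qquad I(T_b;T_{b'})\le3\gamma.\tag{11}$$

Every $b$ has such a $b'$, so

$$1-2\gamma\le H(\kappa_b)\le H(T_b)\le1+\gamma.\tag{12}$$

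*Step 1: The map $a$ is injective.* Suppose that $b_1\ne b_2$ and $a(b_1)=a(b_2)\ne a(b_3)$. Since $w_{b_1}$ and $w_{b_2}$ determine $w_{b_3}$,

$$H(T_{b_1}|T_{b_2})\ge H(w_{b_3}|T_{b_2})\ge H(T_{b_3}|T_{b_2})-\gamma\ge1-3\gamma.$$

As $\kappa_{b_1}=\kappa_{b_2}$, we get $H(\kappa_{b_1})\le I(T_{b_1};T_{b_2})\le4\gamma$, contrary to (12). Thus (11) holds for all $b\ne b'$.

Let the ring $\mathbb L\times\mathbb K$ act coordinatewise on $\mathbb F^2$. Fix $b_0\in\mathcal B$ and write $T=T_{b_0}$. For $b\ne b_0$, set

$$\nu_b=\big(b+b_0,\ a(b)+a(b_0)\big)^{-1},\qquad\Gamma_b=\nu_bT_b=\nu_bT+(X,E).$$

From now on, indices lie in $\mathcal B\setminus\{b_0\}$. For $b\ne b'$, the element $\theta_{bb'}=\nu_b+\nu_{b'}$ is a unit, and

$$\Gamma_b+\Gamma_{b'}=\theta_{bb'}T.\tag{13}$$

*Step 2: Further conditioning.* Fix $b\ne b'$. Let $(J_1,P_1)$ and $(J_2,P_2)$ be copies of $(\theta_{bb'}T,\Gamma_b)$ that have the same sum $\Gamma_{b'}$ and are independent given that sum. Then

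$$J_1+P_2=J_2+P_1=J_1+J_2+\Gamma_{b'}.$$

This variable is a function of $(J_1,P_2)$ and also of $(J_2,P_1)$. Moreover, $H(J_1,P_1,J_2,P_2)=H(\Gamma_{b'})+2H(T|\Gamma_{b'})\ge3(1-2\gamma)$. Therefore

$$H(J_1+J_2|\Gamma_{b'})\le I(J_1,P_2;J_2,P_1)\le4(1+\gamma)-3(1-2\gamma)\le H(T|\Gamma_{b'})+12\gamma.$$

Draw $Z'$ from the conditional law of $\Gamma_{b'}$ given $(T,Z)$, using fresh randomness. Then $I(D,X,\Sigma,E;Z')=I(T;\Gamma_{b'})\le3\gamma$. Replace $Z$ by $(Z,Z')$. Now (10), and hence (11) and (12), hold on all of $\mathcal B$ with $\eta=4\gamma$ in place of $\gamma$. Since $\theta_{bb'}$ is a unit, the last display gives

$$H(T+T')-H(T)\le3\eta\tag{14}$$

for an independent copy $T'$ of $T$.

*Step 3: Four entropy inequalities.* For $\mathbb F^2$-valued variables, define

$$d(J,P)=H(\tilde J+\tilde P)-H(P)=I(\tilde J;\tilde J+\tilde P),$$

where $\tilde J,\tilde P$ are independent copies of $J,P$. The following hold for arbitrarily dependent variables and every $\mu\in\mathbb L\times\mathbb K$:

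1. $d(\mu J,\mu P)\le d(J,P)$.
2. $d(J_1,J_3)\le d(J_1,J_2)+d(J_2,J_3)$.
3. $d(J_1+J_2,P)\le d(J_1,P)+d(J_2,P)+d(P,P)$.
4. If $P=J_1+J_2$, then $d(J_1,P)\le I(J_1;J_2)+d(P,P)$.

Property 1 is data processing. For property 2, take the variables independent. Then

$$I(J_1;J_1+J_3)\le I(J_1;J_1+J_2,J_2+J_3)\le H(J_1+J_2)+H(J_2+J_3)-H(J_2)-H(J_3).$$

For the other two, let $P',P''$ be fresh independent copies of $P$. Property 3 follows from

$$H(J_1+J_2+P')\le H(J_1+J_2+P'+P'')\le H(P'+P'')+I(J_1,J_2;J_1+P',J_2+P''),$$

where the last term is at most $d(J_1,P)+d(J_2,P)$. Property 4 follows from

$$I(J_1;J_1+P')\le I(J_1;J_2,P+P')\le I(J_1;J_2)+H(P+P')-H(P').$$

*Step 4: An embedding of $\mathbb L$ into $\mathbb K$.* Put $\|\mu\|=d(\mu T,T)$. Properties 1–3 and (14) give

$$\|\mu\mu'\|\le\|\mu\|+\|\mu'\|,\qquad\|\mu+\mu'\|\le\|\mu\|+\|\mu'\|+3\eta.\tag{15}$$

For $z\in\mathbb K^*$, the variable $(0,z)T+T'$ has entropy at least $H(w_{b_0})+H(\kappa_{b_0})$. Since $H(T)\le H(w_{b_0})+\eta$,

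$$\|(0,z)\|\ge1-3\eta.\tag{16}$$

By properties 1 and 4 with (11), (13) and (14), we have $d(\Gamma_b,\theta_{bb'}T)\le6\eta$. Exchanging the arguments changes $d$ by a difference of entropies, so (12) gives $d(\theta_{bb'}T,\Gamma_b)\le9\eta$. By property 2, $d(\Gamma_b,\Gamma_{b'})\le15\eta$ for all $b,b'$. For $b_1\ne b_2$ and $b_3\ne b_4$, passing through $\Gamma_{b_1}$ and $\Gamma_{b_3}$ now gives

$$\|\theta_{b_1b_2}/\theta_{b_3b_4}\|\le d(\theta_{b_1b_2}T,\theta_{b_3b_4}T)\le9\eta+15\eta+6\eta=30\eta.$$

The first coordinates $x_b$ of the $\nu_b$ are more than $\sqrt r$ distinct elements of $\mathbb L$. For each $y\in\mathbb L^*$, the map $(b,b')\mapsto x_b+yx_{b'}$ therefore has a collision. This writes $y$ as $(x_{b_1}+x_{b_2})/(x_{b_3}+x_{b_4})$, with $b_1\ne b_2$ and $b_3\ne b_4$. Hence we can choose $\varphi(y)\in\mathbb K^*$ with $\|(y,\varphi(y))\|\le30\eta$. Set $\varphi(0)=0$.

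By (15), both

$$\big\|\big(0,\ \varphi(y)+\varphi(y')+\varphi(y+y')\big)\big\|\quad\text{and}\quad\big\|\big(0,\ \varphi(y)\varphi(y')+\varphi(yy')\big)\big\|$$

are at most $96\eta$. Since $99\eta<1$, (16) forces both second coordinates to vanish. Thus $\varphi$ is a field embedding, and $\mathbb K$ has a subfield of order $r$. The only such subfield of $\mathbb F$ is $\mathbb L$, which contradicts $\mathbb L\not\subseteq\mathbb K$. ∎

### C. Counting the Exceptional Vectors

*Proof of Lemma 3.* Fix $\kappa=aE+c^{\mathsf T}D$ with $a\ne0$. In $H(D|\kappa)$, replace $D_\ell$ by $D_\ell+b_\ell X_\ell$ one coordinate at a time. At each step, apply Lemma 4 conditionally on $\kappa$ and the other coordinates, none of which depends on $b_\ell$. This shows that the average of $H(W_{\mathbf b}|\kappa)$ is at least $H(D|\kappa)-3m/p$. Since $(D,\kappa)$ determines $E$ and $W_{\mathbf b}$,

$$\operatorname*{avg}_{\mathbf b}H(D,E\,|\,\kappa,W_{\mathbf b})\le3m/p.\tag{17}$$

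Taking $\kappa=E$ proves (a).

For (b), fix $c$. Let $\mathcal G$ be the set of $\mathbf b$ that are exceptional with this $c$, and choose a corresponding $a(\mathbf b)$ for each. Call an axis-parallel line in $(\mathbb L^*)^m$ *rich* if it contains more than $\sqrt r+1$ points of $\mathcal G$. On a rich line, $a(\mathbf b)$ is constant. This follows from Lemma 5, with $\Sigma=c^{\mathsf T}D$ and with $Z$ the $m-1$ coordinates of $W_{\mathbf b}$ that do not vary along the line.

Delete every point of $\mathcal G$ that lies on a line which is not rich. The deleted set has density at most $m(\sqrt r+1)/(r-1)=m/(\sqrt r-1)$. Let $\mathcal G_a$ be the set of remaining points with $a(\mathbf b)=a$, and let $g_a$ be its density.

On $\mathcal G_a$, we have $H(E\,|\,aE+c^{\mathsf T}D,W_{\mathbf b})\ge1-2\gamma\ge1/2$. By (17) and Markov's inequality, $g_a\le6m/p$.

Let $g_{a,\ell}$ be the density of the projection of $\mathcal G_a$ that drops coordinate $\ell$. For fixed $\ell$, these projections are disjoint, so $\sum_ag_{a,\ell}\le1$. The Loomis–Whitney inequality [24] states that $g_a^{m-1}\le\prod_\ell g_{a,\ell}$. With the arithmetic–geometric mean inequality, it gives

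$$\sum_ag_a^{1-1/m}\le\frac1m\sum_\ell\sum_ag_{a,\ell}\le1.$$

Hence $\sum_ag_a\le\max_ag_a^{1/m}\le(6m/p)^{1/m}$. Adding the deleted points and summing over the $|\mathbb M|^m$ choices of $c$ proves (4). ∎

## V. Conclusion

The regions of [5] can lose $\log|\mathcal S|-3$ bits for each user, and they never lose more than $\log|\mathcal S|$ in the largest rate of one user. No constant-factor approximation of capacity follows from these regions, from their extensions to a fixed number of letters, or from causal codes. The alphabets in Theorem 2 are extremely large, and its constants have not been optimized. The results make no claim about Gaussian channels.

## References

[1] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[2] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," in *Proc. IEEE ISIT*, 2015.

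[3] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, vol. 2, 1958.

[4] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[5] L. Zhang, J. Jiang, and S. Cui, "Achievable rate regions for discrete memoryless interference channel with state information," arXiv:1006.2769.

[6] L. Zhang, J. Jiang, and S. Cui, "Interference channel with state information," arXiv:1104.3661.

[7] R. Duan, Y. Liang, and S. Shamai, "State-dependent Gaussian interference channels: Can state be fully canceled?" *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[8] Y. Sun, R. Duan, Y. Liang, and S. Shamai, "State-dependent interference channel with correlated states," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] R. Kolte, A. Özgür, and H. Permuter, "Multicoding schemes for interference channels," arXiv:1502.04273.

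[10] T. Philosof and R. Zamir, "The rate loss of single-letter characterization: The 'dirty' multiple access channel," arXiv:0803.1120.

[11] M. Heidari, F. Shirani, and S. S. Pradhan, "A new achievable rate region for multiple-access channel with states," arXiv:1702.02330.

[12] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827.

[14] A. Lapidoth, B. Ni, and L. Wang, "The equivalence of causal and noncausal state information on bipartite networks with state-cognizant receivers," arXiv:2604.25504.

[15] Y. Steinberg, "Coding for channels with rate-limited side information at the decoder, with applications," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[16] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

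[17] A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[18] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, vol. 58, 2012. (An earlier use of grouping slots by their states, as in the encoding for Theorem 2.)

[19] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108.

[20] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, vol. 42, 2013.

[21] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[22] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[23] J. Bourgain, N. Katz, and T. Tao, "A sum-product estimate in finite fields, and applications," *Geom. Funct. Anal.*, vol. 14, 2004.

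[24] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.
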